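# HIDDEN CONVEXITY OF ONE-WAY TRANSIENT PIPE FLOW AND GLOBAL OPTIMIZATION OF FRICTION-DOMINATED GAS NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer optimization problems on gas networks whose pipes obey the transient friction-dominated partial differential equation (PDE). For an ideal gas and a class of real gases, we prove that the inlet density of a pipe operated in one direction is a convex function of the initial state and the time-dependent boundary flows, and that its outlet density is concave. Thus, the one-way flow schedules that respect given pressure bounds form a convex set, which the usual convex relaxation of the PDE describes exactly. We construct a discretization with the same properties and bound its error uniformly over all measurable schedules with a given flow bound. For an ideal gas and polyhedral network constraints, this reduces the PDE constrained problem, up to a pressure tolerance δ, to one mixed-integer linear program, even if flows reverse. If all pipes are one-way and have control valves at both ends, no new integer variables are needed. For fixed physical constants and a fixed number of integer variables, the problem is then solved globally in time polynomial in the input size and 1/δ. Without control valves it is NP-hard.

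## 1. Introduction.

This paper shows that transient gas flow through a pipe, seen from the ends of the pipe, is a convex constraint as long as the flow keeps its direction. We use this fact to solve network problems globally. Each pipe is described by the friction-dominated model

$$
\begin{gathered}
\partial_t\rho+\partial_xq=0,\qquad a(\rho)\,\partial_x\rho=-\kappa(x)\,q|q|,\\
\rho(0,\cdot)=\rho^0,\qquad q(\cdot,0)=u,\qquad q(\cdot,1)=v
\end{gathered}\tag{1}
$$

on $\Omega=[0,T]\times[0,1]$, where $T$ is a positive integer. Here, $\rho$ is the density and $q$ the scaled mass flow. For an ideal gas, $a(\rho)=\rho$ and the pressure is proportional to $\rho$. The optimization problems have the form

$$
\begin{aligned}
\min\quad&c^\top z\\
\text{s.t.}\quad&(y(t),z)\in P_i\ \text{ for a.e. }t\in(i-1,i),\quad \textstyle\int_{i-1}^iy\,dt=B_iz,&&i=1,\dots,T,\\
&(\rho_e,q_e)\text{ solves (1) with data }(\rho_e^0,u_e,v_e),&&\text{for all pipes }e,\\
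&\rho_e(t,0)\le\pi_e^{in}(t),\quad\rho_e(t,1)\ge\pi_e^{out}(t)\ \text{ for a.e. }t,&&\text{for all pipes }e,\\
&z\in\mathbb R^{n_C}\times\mathbb Z^{n_I}.
\end{aligned}\tag{2}
$$

The measurable control $y$ contains the boundary flows $u_e,v_e$ and the densities $\pi_e^{in},\pi_e^{out}$ at the adjacent nodes. The polytopes $P_i$ model flow conservation, demands, valves and compressors.

We allow two kinds of pipes. A *regulated* pipe starts with a nonincreasing density, has $u_e,v_e\ge0$, and is coupled by the inequalities shown in (2). These describe a control valve at each end. A *passive* pipe is coupled by the corresponding equations, and its flow may reverse.

For stationary flow, Habeck, Pfetsch and Ulbrich [7] obtained a global method from two observations: the network sees only boundary values, and suitable discretizations give convex lower and upper bounds on them. They asked for an extension to instationary problems. We give one for the model (1), with the following results.

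- For one-way flow and concave $a$, the inlet density is convex and the outlet density is concave in $(\rho^0,u,v)$. The convex relaxation of (1) loses nothing at the boundary (Theorem 2.5).
- An implicit scheme inherits these properties and yields uniformly convergent lower and upper bounds. For one-way flow, the error bound is independent of $T$ (Theorem 3.6).
- For an ideal gas, (2) can be solved globally up to a tolerance $\delta$ in the coupling conditions. If all pipes are regulated, and $n_I$ and the physical constants are fixed, this takes time polynomial in the input size and $1/\delta$, on any graph (Corollary 4.3). With passive pipes the task is NP-hard (Proposition 4.5).
- On a one-way trunk line with ratio-limited compressors, uniform bounds and no intermediate offtakes, the feasible nominations form a convex set even without control valves (Theorem 4.6).

The key step is to write (1) in terms of the mass $M(t,x)$ that has passed the point $x$. For one-way flow of an ideal gas this gives $\partial_tM=(-\partial_xM\,\partial_{xx}M/\kappa)^{1/2}$, a parabolic equation with a concave right-hand side. Points of the convex relaxation are subsolutions. The solution lies above every subsolution and touches it at both ends of the pipe. This orders the slopes there, and the slopes are the negative densities.

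### 1.1. Literature Review.

Transient gas networks are usually optimized after a discretization. Zlotnik et al. [17] compute local optima, Hennings et al. [8] develop mixed-integer heuristics, and Domschke et al. [5] combine local optimization with adaptive error control. Burlacu et al. [2] solve a discretized problem globally by piecewise linear relaxations.

Second-order cone relaxations of the discretized equations are widely used. Raheli et al. [14] survey them and show that they are generally not tight and can overestimate the flexibility of a network. This agrees with our results: relaxed states need not be physical, and realizing their boundary flows may require control valves.

In the stationary case, Misra et al. [11] obtain a convex problem on trees by allowing decompression, and Misra et al. [13] prove that feasible sets are star-shaped. The closest transient result is the monotone dependence of densities on injections, proved by Misra, Vuffray and Zlotnik [12]. Egger and Giesselmann [6] justify (1) as a limit of sufficiently regular solutions of the Euler equations.

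Several of our tools come from other areas. In traffic flow, cumulative counts lead to convex formulations, see Claudel and Bayen [3], and additional controls make relaxations exact, see Como et al. [4]. Comparison of cumulative masses is classical for the porous medium equation [16]. Our comparison lemma is a one-dimensional Aleksandrov–Bakelman argument, compare Tso [15]. The use of time shifts for compactness follows Alt and Luckhaus [1], and averaging subsolutions to obtain error bounds is an idea of Krylov [9].

To our knowledge, neither the convexity of the transient boundary map nor the exactness of its relaxation has been shown before. Moreover, our optimality guarantees refer to the PDE and to all measurable controls.

## 2. Convexity of Pipe Flow.

In this section and the next we consider a single pipe.

**ASSUMPTION 1.** *The function $a$ is positive, Lipschitz continuous and concave on a compact interval $J\subset(0,\infty)$. The function $\kappa$ is measurable with $0<\underline\kappa\le\kappa\le\overline\kappa$.*

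We extend $a$ continuously by constants outside of $J$, which does not affect solutions with values in $J$. Let $\underline a,\overline a$ be its extreme values and let $A$ be a primitive of $a$.

**REMARK 2.1.** For a horizontal pipe with length $L$, diameter $D$, friction factor $\lambda$ and pressure law $p$, we have $a=\rho\,p'(\rho)$ and $\kappa=\lambda L^3/(2D)$, up to a common factor. The flow $q$ is the mass flow divided by the pipe volume. The real gas law $p=c_s^2Z\rho$ with $Z=1-\omega p$, $\omega\geq 0$, gives $a=c_s^2\rho/(1+\omega c_s^2\rho)^2$, which is concave wherever $Z\ge1/3$.

Fix a flow bound $\bar q>0$. Let $\mathcal D$ be the set of data $d=(\rho^0,u,v)$ such that $\rho^0\colon[0,1]\to J$ is Lipschitz continuous, $u,v$ are measurable, and

$$\overline a\,|\partial_x\rho^0|\le\kappa\,\bar q^2,\qquad|u|,|v|\le\bar q.$$

The set $\mathcal D_+\subset\mathcal D$ of *one-way data* is given by $\partial_x\rho^0\le0$ and $u,v\ge0$. Both sets are convex. Throughout, $C$ and $O(\cdot)$ refer to constants that depend only on $J,a,\underline\kappa,\overline\kappa,\bar q$. They can be computed by following the proofs.

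Let $W$ be the space of Lipschitz functions $M$ on $\Omega$ with $\partial_{xx}M\in L^\infty(\Omega)$. We write $\rho=-\partial_xM$ and $q=\partial_tM$, and likewise $\tilde\rho,\tilde q$ for a function $\tilde M$. Then $\rho$ is continuous on $\Omega$ and uniformly Lipschitz in $x$, and the first equation of (1) holds automatically. On $\Gamma=\{t=0\}\cup\{x=0\}\cup\{x=1\}$, the data prescribe

$$M(0,x)=-\int_0^x\rho^0,\qquad M(t,0)=\int_0^tu,\qquad M(t,1)=M(0,1)+\int_0^tv.\tag{3}$$

**DEFINITION 2.2.** *A* solution *of (1) is a function $M\in W$ that satisfies (3) and whose residual*

$$R[M]:=\kappa\,\frac{q|q|}{a(\rho)}-\partial_{xx}M\tag{4}$$

*vanishes almost everywhere.*

The following statement is proved in Section 3.

**PROPOSITION 2.3.** *For each $d\in\mathcal D$ there is exactly one solution. It satisfies $|q|\le\bar q$, and $\rho$ attains its extreme values on $\Gamma$. If $d\in\mathcal D_+$, then $q\ge0$, so that $\rho$ is nonincreasing in $x$.*

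For $|q|\le\bar q$, the first term of (4) is Lipschitz in $\rho$ with constant $\beta=\overline\kappa\,\bar q^2\operatorname{Lip}(a)/\underline a^2$. With $\gamma=1+3\beta$, define

$$\psi(x)=\cosh(\gamma/2)-\cosh\big(\gamma(x-\tfrac12)\big).$$

This function is nonnegative on $[0,1]$ and vanishes at both ends. Since $\cosh$ changes by a factor less than $3$ over a unit interval,

$$-\psi''(x)\ge1+\beta|\psi'(x')|\qquad\text{whenever }|x-x'|\le1/\gamma.\tag{5}$$

**LEMMA 2.4.** *Let $M,\tilde M\in W$ with $R[M]=0$, $|q|\le\bar q$, and $\tilde M-M\le\mu$ on $\Gamma$. Let $\eta\ge0$, let $b$ be the measure of $\{R[\tilde M]>\eta\}$, and let $\Lambda\ge1$ bound $\eta$, $|\tilde q|$ and $|\partial_{xx}\tilde M|$. Then*

$$\tilde M-M\le\mu+\eta\psi+C(\theta+\Lambda^2b/\theta)\qquad\text{on }\Omega\text{ for all }\theta\in(0,1].$$

*In particular, $\tilde M-M\le\mu+\eta\psi$ if $b=0$. The same statements hold with $M-\tilde M$ in place of $\tilde M-M$ if $b$ is the measure of $\{R[\tilde M]<-\eta\}$.*

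*Proof.* Put $\eta'=\eta+(1+\beta)\theta$ and $w=\tilde M-M-\mu-\eta'\psi$, so that $w\le0$ on $\Gamma$. Call an interior point *regular* if the derivatives in (4) exist there classically for both functions, with $R[M]=0$ and $R[\tilde M]\le\eta$. All other points lie in a Borel set $S$ of measure $b$.

At a regular point with $\partial_tw\ge0$ we have $\tilde q\ge q$. Using $\rho-\tilde\rho=\partial_xw+\eta'\psi'$ and (5), we get

$$\partial_{xx}w\ge-\beta|\rho-\tilde\rho|-\eta-\eta'\psi''\ge(1+\beta)\theta-\beta|\partial_xw|.$$

Hence no regular point satisfies all of $\partial_tw\ge0$, $|\partial_xw|\le\theta$ and $\partial_{xx}w\le0$.

For $\xi\in(0,\theta)$, consider the Lipschitz function

$$m(t,\xi)=\max\Big\{0,\ \max_x\big(w(t,x)-\xi x\big)\Big\}.$$

Suppose that $\partial_tm(t,\xi)$ exists and is positive for some $0<t<T$. Then $m(t,\xi)>0$, so a maximizer $x$ is interior and $\partial_xw(t,x)=\xi$. If $(t,x)$ were regular, we would have $\partial_{xx}w\le0$ there. We would also have $\partial_tw=\partial_tm>0$, because $m(\cdot,\xi)-w(\cdot,x)$ is minimal at $t$. This was excluded above.

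Thus $\xi$ lies in the image of the section $S_t$ under $\partial_xw(t,\cdot)$. This map has Lipschitz constant at most $C\Lambda$, so the image has measure at most $C\Lambda|S_t|$. Since $\partial_tm\le C\Lambda$ and $m(0,\cdot)=0$, Fubini's theorem gives $\int_0^\theta m(t,\xi)\,d\xi\le C\Lambda^2b$ for all $t$. The claim follows from $w(t,x)\le m(t,\xi)+\theta$. For the last statement, apply the same argument to $w=M-\tilde M-\mu-\eta'\psi$. ∎

We can now prove the central result. It concerns the relaxation

$$\kappa\,\tilde q^2\le-a(\tilde\rho)\,\partial_x\tilde\rho\qquad\text{a.e. in }\Omega,\tag{6}$$

which is a second-order cone constraint for an ideal gas.

**THEOREM 2.5.** *Let Assumption 1 hold.*

1. *Let $\rho$ be the density of the solution for $d\in\mathcal D_+$. If $\tilde M\in W$ satisfies (3) and (6), then*
$$\tilde\rho(t,1)\le\rho(t,1)\le\rho(t,x)\le\rho(t,0)\le\tilde\rho(t,0)\qquad\text{for all }(t,x)\in\Omega.$$
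2. *The set $\mathcal F$ of all $d\in\mathcal D_+$ whose density stays in $J$ is convex. For every $t$, the map $d\mapsto\rho(t,0)$ is convex and the map $d\mapsto\rho(t,1)$ is concave on $\mathcal F$.*

*Proof.* Inequality (6) implies $R[\tilde M]\le0$, so $M-\tilde M\ge0$ by Lemma 2.4. This difference vanishes at $x=0$ and $x=1$. Hence its derivative $\tilde\rho-\rho$ is nonnegative at $x=0$ and nonpositive at $x=1$. The two inner inequalities follow from Proposition 2.3.

For the second part, note that $q^2/a$ is convex in $(q,a)$ and nonincreasing in $a>0$. Since $a(\cdot)$ is concave, $q^2/a(\rho)$ is convex on $J\times\mathbb R$. Solutions for data in $\mathcal F$ have $q\ge0$ and thus satisfy $\kappa q^2/a(\rho)=-\partial_x\rho$. Therefore, a convex combination $\tilde M$ of two such solutions satisfies (6) and $\tilde\rho\in J$. It also satisfies (3) for the corresponding combination of the data. The first part now gives all three claims. ∎

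Consequently, a one-way schedule respects given pressure bounds within the range $J$ if and only if the convex system (3), (6) is solvable within these bounds. This holds whether or not (6) is tight.

## 3. Construction of Bounding Schemes.

Let $h=1/N$ for an integer $N\ge\max\{2\gamma,8\}$, and let $(t_k,x_j)=(kh,jh)$. For a grid function $(M_j^k)$ we define

$$\rho_j^k=\frac{M_{j-1}^k-M_j^k}{h},\qquad q_j^k=\frac{M_j^k-M_j^{k-1}}{h}.$$

Let $\chi_0,\dots,\chi_N$ be the piecewise linear hat functions of the spatial grid, and put $\kappa_j=h^{-1}\int\kappa\chi_j$ for $0<j<N$. The scheme consists of (3) at the grid points of $\Gamma$ and

$$A(\rho_j^k)-A(\rho_{j+1}^k)=h\,\kappa_j\,q_j^k|q_j^k|,\qquad0<j<N,\quad k\ge1.\tag{7}$$

With $a_j^k=\int_0^1a\big(s\rho_j^k+(1-s)\rho_{j+1}^k\big)\,ds$, this says that the residual

$$R_h[M]_j^k:=\kappa_j\,\frac{q_j^k|q_j^k|}{a_j^k}-\frac{\rho_j^k-\rho_{j+1}^k}{h}$$

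vanishes. We will use the identities

$$\rho_j^k-\rho_j^{k-1}=q_{j-1}^k-q_j^k,\qquad\rho_j^k-\rho_{j+1}^k=\int\chi_jf'',\tag{8}$$

where the second one holds if $M_j^k=f(x_j)$ for all $j$ and $f'$ is Lipschitz continuous.

**LEMMA 3.1.** *For $d\in\mathcal D$ the scheme has a unique solution. It satisfies $|q_j^k|\le\bar q$ and $|\rho_j^k-\rho_{j+1}^k|\le Ch$. The extreme values of $\rho_j^k$ are attained with $k=0$ or $j\in\{1,N\}$. If $d\in\mathcal D_+$, then $q_j^k\ge0$ and $\rho_j^k\ge\rho_{j+1}^k$.*

*Proof.* Let $\hat A$ be a primitive of $A$. For fixed $k$, the equations (7) are the optimality conditions of the strictly convex, coercive function

$$\Phi=h\sum_{j=1}^N\hat A(\rho_j^k)+\frac{h^2}{3}\sum_{j=1}^{N-1}\kappa_j|q_j^k|^3$$

of $M_1^k,\dots,M_{N-1}^k$. This gives existence and uniqueness.

Define $q_j^0$ for $0<j<N$ by (7) with $k=0$. By (8), $|q_j^0|\le\bar q$, and $q_j^0\ge0$ for one-way data. Suppose that $j\mapsto q_j^k$ is maximal at an interior $j$. Then (8) gives $\rho_j^k\le\rho_j^{k-1}$ and $\rho_{j+1}^k\ge\rho_{j+1}^{k-1}$, so $q_j^k\le q_j^{k-1}$ by (7). Minima are treated alike. The bounds on the flows follow by induction, and those on the density differences follow from (7).

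Finally, if $j\mapsto\rho_j^k$ is maximal at some $1<j<N$, then $q_{j-1}^k\le0\le q_j^k$ and thus $\rho_j^k\le\rho_j^{k-1}$. Again, minima are analogous. ∎

**LEMMA 3.2.** *Let $M$ solve the scheme and let $\eta\ge0$. Let $\tilde M$ be a grid function with $|\tilde q_j^k|\le\bar q$, $R_h[\tilde M]\le\eta$, and $\tilde M\le M$ on $\Gamma$. Then $\tilde M\le M+\eta\psi$ at all grid points. If $\tilde M=M$ on $\Gamma$, it follows that*

$$\rho_1^k\le\tilde\rho_1^k+C\eta,\qquad\rho_N^k\ge\tilde\rho_N^k-C\eta.$$

*The symmetric statements hold if $R_h[\tilde M]\ge-\eta$ and $\tilde M\ge M$ on $\Gamma$.*

*Proof.* Subtracting $\eta\psi$ from $\tilde M$ leaves the flows unchanged. It changes the first term of $R_h$ by at most $\beta\eta\max|\psi'|$, with the maximum taken over the support of $\chi_j$. By (8), it adds $\eta h^{-1}\int\chi_j\psi''$ to the remaining part. Hence (5) shows that $\hat M=\tilde M-\eta\psi$ satisfies $R_h[\hat M]\le0$.

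Suppose that $\hat M-M$ has a positive maximum, and choose a maximizer $(k,j)$ with minimal $k$. It does not lie on $\Gamma$, and we have $\hat q_j^k>q_j^k$, $\hat\rho_j^k\le\rho_j^k$ and $\hat\rho_{j+1}^k\ge\rho_{j+1}^k$. With (7), this gives $R_h[\hat M]_j^k>0$, a contradiction. The density bounds follow by evaluating at $x_1$ and $x_{N-1}$. ∎

The mean $a_j^k$ is concave in $(\rho_j^k,\rho_{j+1}^k)\in J^2$. Hence the proof of Theorem 2.5 applies to the scheme as well. It remains to estimate the error, for which we need three lemmas.

**LEMMA 3.3.** *Let $f$ be continuous and piecewise $C^1$ on $[0,1]$ with $|f'(x)-f'(x')|\le C(|x-x'|+h)$, and let $\mu,\eta\ge0$.*

1. *If $|f|\le\mu$, then $|f'|\le C(\mu+\sqrt\mu+h)$.*
2. *If $f\le\mu+\eta\psi$ and $f(0),f(1)\ge-\mu$, then $f'(0)$ and $-f'(1)$ are at most $C(\mu+\sqrt\mu+\eta+h)$.*

*This also holds with $h=0$.*

*Proof.* We may assume $\mu>0$. The difference quotient over an interval of length $l=\min\{1,\sqrt\mu\}$ containing $x$ differs from $f'(x)$ by at most $C(l+h)$. Both claims follow, since $\psi(l)=\psi(1-l)\le Cl$. ∎

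Let $M_h$ be the bilinear interpolant of the solution of the scheme, with density $\rho_h$ and flow $q_h$. We extend $M_h$, and likewise solutions of (1), to $t<0$ by their initial values. Then $q_h=\sum_j\chi_j(x)q_j(t)$, where $q_j(t)=q_j^k$ on $(t_{k-1},t_k]$ for $k\ge1$ and $q_j(t)=0$ for $t\le0$. Lemma 3.3, applied to $M_h(t,\cdot)-M_h(s,\cdot)$, gives

$$|\rho_h(t,x)-\rho_h(s,x')|\le C\big(|t-s|^{1/2}+|x-x'|+h\big)\qquad\text{for }|t-s|\le1.\tag{9}$$

We denote time averages by $f^r(t)=r^{-1}\int_{t-r}^tf(s)\,ds$.

**LEMMA 3.4.** *For $d\in\mathcal D$, $h\le r\le1/4$ and $0\le s\le r$, we have*

$$\int_\Omega\sum_j\chi_j(x)\,|q_j(t-s)-q_h^r(t,x)|^3\,dx\,dt\le CT\sqrt r.$$

*Proof.* Fix an integer $0\le n\le2r/h$ and write $\Delta f^k=f^k-f^{k-n}$. By (9), $|\Delta\rho_j^k|\le C\sqrt r$. For $k>n$, apply $\Delta$ to the first identity in (8), multiply by $\Delta\rho_j^k$, and sum by parts over $j$. This yields

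$$\frac12\sum_{j=1}^N\Big[(\Delta\rho_j^k)^2-(\Delta\rho_j^{k-1})^2\Big]\le C\sqrt r-\sum_{j=1}^{N-1}\Delta q_j^k\;\Delta(\rho_j^k-\rho_{j+1}^k).$$

By (7) and (9), $\Delta(\rho_j^k-\rho_{j+1}^k)=h\kappa_j\,\Delta(q_j^k|q_j^k|)/a_j^k+O(h\sqrt r)$. Moreover, $\Delta q\,\Delta(q|q|)\ge\frac12|\Delta q|^3$. Summing over $k$ and multiplying by $h$ gives

$$h^2\sum_{k>n}\sum_{j=1}^{N-1}|\Delta q_j^k|^3\le CT\sqrt r.$$

We use this for $n=\lfloor s/h\rfloor$ and $n=\lceil s/h\rceil$. The times $t\le2r$ and the indices $j\in\{0,N\}$ contribute $O(r+Th)$. Therefore,

$$h\sum_{j=0}^N\int_0^T|q_j(t)-q_j(t-s)|^3\,dt\le CT\sqrt r.$$

By Jensen's inequality, the same bound holds for $q_j-q_j^r$. Finally, (9) gives $|\partial_xq_h^r|\le Cr^{-1/2}$, so $|q_j^r(t)-q_h^r(t,x)|\le C\sqrt r$ on the support of $\chi_j$. The triangle inequality completes the proof. ∎

**LEMMA 3.5.** *Let $d\in\mathcal D$ and $r=h^{2/3}$. There is $\tilde M\in W$ with*

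$$|\tilde M-M_h|\le Cr,\quad|\tilde q-q_h^r|\le Ch^{1/3},\quad|\partial_{xx}\tilde M|\le C,\quad\int_\Omega|R[\tilde M]|^3\le CTh^{1/3}.$$

*If $d\in\mathcal D_+$, then also $R[\tilde M]\le Ch^{1/3}$ almost everywhere.*

*Proof.* For $0<j<N$ and $k\ge0$, let $\sigma_j^k=(\rho_j^k-\rho_{j+1}^k)/(h\kappa_j)$. For $k\ge1$, this equals $q_j^k|q_j^k|/a_j^k$. We use the latter formula also for $j\in\{0,N\}$, with $a_0^k=a(\rho_1^k)$ and $a_N^k=a(\rho_N^k)$, and we put $\sigma_0^0=\sigma_N^0=0$. All $\sigma_j^k$ are $O(1)$.

For $t\in(t_{k-1},t_k]$, and with $k=0$ for all $t\le0$, define $V(t,\cdot)$ by

$$\partial_{xx}V=\kappa\sum_j\chi_j\sigma_j^k,\qquad V(t,0)=M_0^k,\qquad\partial_xV(t,0)=-\rho_1^k.$$

Let $x\in[x_{j-1},x_j]$. We have $\rho_1^k-\rho_j^k=\sum_{0<i<j}\sigma_i^k\int\kappa\chi_i$, which differs from $\int_0^x\partial_{xx}V$ only in the terms $i\in\{0,j-1,j\}$. Hence $|\partial_xV+\rho_j^k|\le Ch$, and thus $|V-M_h|\le Ch$.

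Put $\tilde M=V^r$. Since $\tilde q=(V(t,x)-V(t-r,x))/r$ and $h/r=\sqrt r=h^{1/3}$, the first three bounds hold.

For fixed $(t,x)$, consider the average $\langle f\rangle=\sum_j\chi_j(x)f_j^r(t)$. Then $\langle q\rangle=q_h^r$ and $\partial_{xx}\tilde M=\kappa\langle\sigma\rangle$. By (9), every $a_j^k$ entering this average equals $a(\tilde\rho(t,x))+O(\sqrt r)$. For $t\ge r$, we obtain

$$R[\tilde M]=\frac{\kappa}{a(\tilde\rho)}\Big[\langle q\rangle|\langle q\rangle|-\big\langle q|q|\big\rangle\Big]+O(h^{1/3}).\tag{10}$$

The bracket is bounded in absolute value by $C\langle|q-\langle q\rangle|\rangle$, and the residual is $O(1)$ for $t<r$. So the integral bound follows from Jensen's inequality and Lemma 3.4.

For one-way data we have $\sigma_j^0\ge0$, so (10) holds with "$\le$" also for $t<r$. In this case the bracket equals $\langle q\rangle^2-\langle q^2\rangle\le0$. ∎

*Proof of Proposition 2.3.* By Lemma 3.1 and the Arzelà–Ascoli theorem, a subsequence of $M_h$ converges uniformly, as $h\to0$, to some $M\in W$ satisfying (3). By Lemma 3.3, the densities of $M_h$ and of the functions $\tilde M$ from Lemma 3.5 converge uniformly to $\rho$.

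For fixed $r$, we have $q_h^r\to q^r$ uniformly. Lemma 3.4 with $s=0$ gives $\|q_h-q_h^r\|_{L^3}^3\le CT\sqrt r$, and $q^r\to q$ in $L^3$ as $r\to0$. Hence $q_h\to q$ in $L^3$. The same estimate with $r=h^{2/3}$ shows that $\tilde q\to q$ in $L^3$. Thus $R[\tilde M]\to R[M]$ in distributions, and Lemma 3.5 gives $R[M]=0$. The remaining properties are inherited from Lemma 3.1, and uniqueness follows from Lemma 2.4. ∎

**THEOREM 3.6.** *For all $k\ge1$ and $t\in[t_{k-1},t_k]$, the solutions of (1) and of the scheme satisfy*

$$|\rho(t,0)-\rho_1^k|\le E,\qquad|\rho(t,1)-\rho_N^k|\le E.$$

*Here, $E=Ch^{1/3}$ if $d\in\mathcal D_+$, and $E=C(T^3h)^{1/30}$ if $d\in\mathcal D$ and $T^3h\le1$.*

*Proof.* The density $\rho$ satisfies (9) with $h=0$, so it suffices to consider $t=t_k$. Let $r=h^{2/3}$ and take $\tilde M$ from Lemma 3.5. On $\Gamma$ we have $|\tilde M-M|\le Cr$.

For general data, put $\theta=(T^3h)^{1/15}$. The set $\{|R[\tilde M]|>\theta\}$ has measure at most $CTh^{1/3}\theta^{-3}=C\theta^2$. Both parts of Lemma 2.4, with $\eta=\theta$, give $|M_h-M|\le C\theta$. The claim follows from the first part of Lemma 3.3.

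Now let $d\in\mathcal D_+$. Lemma 2.4 with $b=0$ gives $M_h-M\le Cr+Ch^{1/3}\psi$.

For the opposite bound, let $\hat M$ be the restriction of $M^r$ to the grid. Since $0\le q\le\bar q$, we have $0\le\hat q_j^k\le\bar q$, and $\hat M\le M_h$ at the grid points of $\Gamma$. The function $q^r$ has Lipschitz constant $C/r$, so $q^r(t_k,\cdot)=\hat q_j^k+O(h/r)$ on the support of $\chi_j$. On this support and for times in $[t_k-r,t_k]$, we also have $a(\rho)=\hat a_j^k+O(\sqrt r)$. The inequality $\partial_{xx}M\ge\kappa q^2/a(\rho)$ holds for negative times as well. Jensen's inequality therefore yields

$$\partial_{xx}M^r(t_k,x)\ge\kappa(x)\Big[(\hat q_j^k)^2/\hat a_j^k-Ch^{1/3}\Big]$$

for almost all $x$ in the support of $\chi_j$. Integrating against $\chi_j$ and using (8), we get $R_h[\hat M]\le Ch^{1/3}$. By Lemma 3.2, $M-M_h\le Cr+Ch^{1/3}\psi$ at the grid points, and by Lipschitz continuity on all of $\Omega$. The second part of Lemma 3.3, applied to $\pm(M_h-M)(t_k,\cdot)$, completes the proof. ∎

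Thus $\rho_1^k\pm E$ and $\rho_N^k\pm E$ are uniformly convergent under- and overestimators, as required in [7, Assumption 2]. They depend on $u$ and $v$ only through their averages over the time steps.

## 4. Application – Transient Gas Networks.

### 4.1. Relaxation and Solution Method.

We return to problem (2).

**ASSUMPTION 2.** *Each pipe is regulated or passive and satisfies Assumption 1, with common $J,a,\underline\kappa,\overline\kappa,\bar q$. The initial states and the polytopes $P_i$ ensure that $(\rho_e^0,u_e,v_e)$ lies in $\mathcal D$, and in $\mathcal D_+$ for regulated pipes. They also keep $\pi_e^{in},\pi_e^{out}$ at distance at least $\delta_0>0$ from $\mathbb R\setminus J$.*

**DEFINITION 4.1.** *Let $0<\delta\le\delta_0$. A pair $(y,z)$ is* δ-feasible *if it violates the density coupling conditions by at most $\delta$ and satisfies all other constraints of (2), including the PDEs, exactly. It is* δ-optimal *if, in addition, no feasible point of (2) has smaller cost.*

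By Proposition 2.3, all densities of a $\delta$-feasible point lie in $J$. As in [7], a $\delta$-optimal point may exist even if (2) is infeasible.

Let $E=Ch^{1/3}$ if all pipes are regulated. Otherwise, let $E=C(T^3h)^{1/30}$ and require $T^3h\le1$. Here, $C$ is at least as large as the constants in Theorem 3.6 and Lemma 3.2.

We define a finite-dimensional problem $(2)_h$ by restricting $y$ to be constant on each time step. Each PDE is replaced by a grid function with boundary values (3), $\rho_j^k\in J$ and $|q_j^k|\le\bar q$, subject to

$$
\begin{aligned}
&R_h\le0,\quad q_j^k\ge0,\quad\rho_1^k\le\pi^{in,k}+E,\quad\rho_N^k\ge\pi^{out,k}-E&&\text{(regulated pipe)},\\
&R_h=0,\quad|\rho_1^k-\pi^{in,k}|\le E,\quad|\rho_N^k-\pi^{out,k}|\le E&&\text{(passive pipe)}.
\end{aligned}\tag{11}
$$

**THEOREM 4.2.** *Let Assumption 2 hold and let $3E\le\delta\le\delta_0$.*

1. *Every feasible point of (2) yields a feasible point of $(2)_h$ with the same $z$.*
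2. *If a point satisfies $(2)_h$, except that the constraints on $R_h$ may be violated by $h$, then its components $(y,z)$ are $\delta$-feasible for (2).*
3. *If all pipes are regulated, then (2), as a problem in $(y,z)$, and $(2)_h$ are convex apart from the integrality conditions.*

*Proof.* Given a feasible point of (2), average $y$ over each time step. This preserves the polyhedral constraints, the integral constraints and the grid values of (3). For each pipe, take the solution of the scheme. Averaging the coupling conditions and using Theorem 3.6 gives the density conditions in (11). The bounds on $\rho_j^k$ and $q_j^k$ follow from Lemma 3.1 and $E\le\delta_0$.

For the second part, replace each grid function by the solution of the scheme with the same boundary values. By Lemma 3.2, this increases the violation of the coupling conditions by at most $Ch\le E$. Passing to the solution of (1) adds at most $E$. The total violation is at most $3E$.

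The third part follows from Theorem 2.5 and the convexity of $(q_j^k)^2/a_j^k$. ∎

**COROLLARY 4.3.** *Let Assumption 2 hold with $a(\rho)=\rho$ and fixed rational $J,\underline\kappa,\overline\kappa,\bar q$. Let $\delta\le\delta_0$ and all data be rational, with $\kappa_e$ piecewise constant and $\rho_e^0$ piecewise linear. Then solving one mixed-integer linear program yields a $\delta$-optimal point of (2) or proves that (2) is infeasible.*

*If all pipes are regulated, this program has $n_I$ integer variables and size polynomial in the input size and $1/\delta$. For fixed $n_I$, the running time is then polynomial as well.*

*Proof.* By Theorem 4.2, it suffices to relax the constraints on $R_h$ such that they are violated by at most $h$.

For a regulated pipe, we have $a_j^k=(\rho_j^k+\rho_{j+1}^k)/2$ and use the gradient cuts

$$\rho_j^k-\rho_{j+1}^k\ge h\kappa_j\big(2\xi q_j^k-\xi^2a_j^k\big),$$

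where $\xi$ runs through a grid of width $h/C$ in $[0,\bar q/\underline a]$. The identity $q^2/a-(2\xi q-\xi^2a)=a(\xi-q/a)^2$ shows that these cuts are valid and imply $R_h\le h$.

For a passive pipe, (7) is linear in the terms $\rho^2$ and $q|q|$. We enclose the graphs of these two functions in finite unions of polygons with vertical error $h^2/C$, and select the polygons by binary variables.

If all pipes are regulated, no such variables occur and $N=O(1+\delta^{-3})$ suffices. Finally, mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time [10]. ∎

**REMARK 4.4.** The tolerance can be moved to the objective. Suppose that all pipes are regulated, that $n_I=0$, and that a feasible point of cost $c_0$ satisfies the coupling inequalities with slack $s_0\ge3E$. Let $c^*$ be the optimal value of (2). Mixing this point with nearly optimal ones, with weight $3E/s_0$, gives points with slack $3E$ by Theorem 2.5. Now replace $E$ by $-2E$ in (11). The proof of Theorem 4.2 then yields an exactly feasible point of cost at most $c^*+3E(c_0-c^*)/s_0$.

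The next result shows that Corollary 4.3 cannot give polynomial time for passive pipes unless P = NP.

**PROPOSITION 4.5.** *There is a constant $\delta>0$ such that it is NP-hard to distinguish feasible instances of (2) from instances without a $\delta$-feasible point. This holds for an ideal gas, identical passive pipes, $T=1$ and $n_I=0$.*

*Proof.* Take $J=[1,5]$, $\kappa=\bar q=1$, $\rho^0\equiv3$, $\pi^{in},\pi^{out}\in[2,4]$ and $u=v\equiv s\in[0,1]$. The mean density is $3$ at all times. Proposition 2.3 with flow bound $s$ gives $-s^2\le\partial_x\rho\le0$. Hence $|\rho-3|\le s^2$, and $f(s)=\int_0^1\rho(t,0)\,dt$ satisfies $3\le f(s)\le3+s^2$. Moreover, $f(1)>3$, since otherwise $\rho\equiv3$ and $q=0$, contradicting (3).

Thus $f$ is not affine, and it is convex by Theorem 2.5. If $g$ is its chord over $[0,1]$, there is a rational $\delta\in(0,1]$ with $f\le g-3\delta$ on $[\frac13,\frac23]$. Fix a rational affine function $\tilde g$ with $g-\delta\le\tilde g\le g$ on $[0,1]$, and impose $\int_0^1\pi^{in}\,dt\ge\tilde g(s)$. Then $s=0$ and $s=1$ are feasible, whereas no $s\in[\frac13,\frac23]$ is $\delta$-feasible.

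Given a 3-SAT formula, use one such pipe for each variable, with literals $s$ and $1-s$. Require the literals of each clause to sum to at least $1$. A satisfying assignment gives a feasible point. Conversely, at a $\delta$-feasible point each clause has a literal larger than $\frac23$, so rounding satisfies the formula. ∎

### 4.2. Extension to Trunk Lines without Control Valves.

Consider $n$ pipes in series with the same function $a$. Consecutive pipes are joined by stations that conserve the mass flow and can only compress:

$$\rho_e(t,1)\le\rho_{e+1}(t,0)\le\alpha_e\,\rho_e(t,1),\qquad\alpha_e\ge1.\tag{12}$$

All densities must lie in a compact interval $I$ in the interior of $J$, and all mass flows at the pipe ends must lie in $[0,\bar Q]$. We assume that the initial states satisfy (12) and the conditions of $\mathcal D_+$ with $\bar q=\bar Q/\ell_e$, where $\ell_e$ is the volume of pipe $e$. A nomination $(u_1,v_n)$ is *feasible* if some choice of station flows satisfies all these constraints.

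**THEOREM 4.6.** *The set of feasible nominations of such a trunk line is convex. It does not change if the left inequality in (12) is dropped.*

*Proof.* Without the left inequality, the constraints on the boundary flows are convex by Theorem 2.5. So it suffices to prove the second claim. Take station flows that satisfy all other constraints, solve the scheme on each pipe, and mark the result by a tilde. In this proof, constants may depend on the line.

Concatenate the grids into one chain of cells, in which each station is a single node. Let $X^k$ denote the mass that has passed a node up to time $t_k$. At a station, let $\rho_-^k,\rho_+^k$ be the densities of the cells to its left and right, and put

$$G^k=A(\rho_+^k)-A(\rho_-^k)+\nu.$$

We choose $\nu=Ch>0$ such that $G^0\ge0$ at all stations.

We construct new flows for $k=1,2,\dots$ by minimizing the coercive convex function $\sum_e\ell_e\Phi_e+\nu\sum_{\text{stations}}X^k$, with $\Phi_e$ as in Lemma 3.1. The constraints are $X^k=\tilde X^k$ at the two ends of the line and $X^k\ge\tilde X^k$ at the stations. The optimality conditions are (7) inside the pipes, together with

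$$G^k\ge0,\qquad G^k\,(X^k-\tilde X^k)=0\qquad\text{at each station}.$$

We show by induction that all mass flows lie in $[0,\bar Q]$. Suppose that the maximal flow in step $k$ exceeds $\bar Q$, and consider the leftmost node attaining it. During this step, the density to its left strictly decreases and the density to its right does not decrease. Inside a pipe, (7) shows that the previous flow was even larger, which is impossible. At a station we get $G^k>G^{k-1}\ge0$. Hence $X^k=\tilde X^k$, and the flow is at most the original one, again a contradiction.

A negative minimal flow is excluded in the same way. At a station it would give $G^{k-1}>G^k\ge0$ and thus $X^{k-1}=\tilde X^{k-1}$, so the flow would be at least the original one.

By Lemma 3.2, $X\ge\tilde X$ at all nodes. At a station or an end of the line with $X^k=\tilde X^k$, the adjacent cells therefore satisfy $\rho_+^k\le\tilde\rho_+^k$ and $\rho_-^k\ge\tilde\rho_-^k$. At every other station, $G^k=0$ and thus $0<\rho_-^k-\rho_+^k\le Ch$. Between consecutive nodes of the first kind, the density is consequently nonincreasing. Together with $G^k\ge0$ and Theorem 3.6, this shows that the density bounds and both inequalities in (12) hold up to $O(h^{1/3})$. By the same theorem, this remains true for the solutions of (1) with the new station flows.

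As $h\to0$, the cumulative station flows converge uniformly along a subsequence. By Lemmas 2.4 and 3.3, the densities converge uniformly to those for the limiting flows. The limit satisfies all constraints. ∎

### 4.3. A Bound for the Euler Equations.

The convex model also gives a necessary condition for the full isothermal Euler equations. After scaling, with reference Mach number $\varepsilon\in(0,1]$, their momentum balance for nonnegative flow reads

$$\varepsilon^2(\partial_tq+\partial_x\Pi)+\partial_x\rho=-\kappa\Pi,\qquad\Pi=q^2/\rho.\tag{13}$$

**PROPOSITION 4.7.** *Let $a(\rho)=\rho$ on $J$, let $I\subseteq J$ be a closed interval, and let $d\in\mathcal D_+$. Suppose that a Lipschitz function $\hat M$ satisfies (3) and solves (13) in distributions, with $\hat\rho\in I$ and $0\le\hat q\le\bar q$ almost everywhere. Then the density of the solution of (1) stays within distance $C\varepsilon^{2/3}$ of $I$.*

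*Proof.* Extend $\hat M$ to $t<0$ by its initial value. Put $r=\varepsilon^{4/3}$ and $\tilde M=\hat M^r-\varepsilon^2\int_0^x\hat\Pi^r$. Then

$$|\tilde M-\hat M|\le Cr,\qquad\tilde q=\hat q^r+O(\varepsilon^2/r),\qquad\tilde\rho=\hat\rho^r+\varepsilon^2\hat\Pi^r.$$

Test (13) with time cutoffs of total variation $2$ that approximate the indicator function of $(\max\{0,t-r\},t)$. Since $\hat q$ is bounded, this gives

$$\partial_{xx}\tilde M=\kappa\hat\Pi^r-(1-t/r)_+\,\partial_x\rho^0+O(\varepsilon^2/r).$$

In particular, $\tilde M\in W$. By the Cauchy–Schwarz inequality, $\hat\Pi^r\ge(\hat q^r)^2/\hat\rho^r\ge(\hat q^r)^2/a(\tilde\rho)$. Hence $R[\tilde M]\le C\varepsilon^{2/3}$. Lemmas 2.4 and 3.3 give $\rho(t,0)\le\tilde\rho(t,0)+C\varepsilon^{2/3}$ and $\rho(t,1)\ge\tilde\rho(t,1)-C\varepsilon^{2/3}$. The claim follows, since $\rho$ is nonincreasing in $x$ and $\tilde\rho$ is within $C\varepsilon^2$ of $I$. ∎

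Thus, if a schedule violates the density bounds in (1) by more than $C\varepsilon^{2/3}$, no weak Euler solution with flow in $[0,\bar q]$ can realize it within these bounds, even one with shocks.

## 5. Outlook.

We have shown that a one-way pipe in the friction-dominated model imposes a convex constraint on its boundary flows. In regulated networks with polyhedral constraints, the integer decisions are therefore the only source of nonconvexity, and spatial branching is unnecessary.

The exponents in Theorem 3.6 are probably far from optimal, and we have not tested the method computationally. A practical version should refine the grid adaptively, for instance with the a posteriori bounds that Lemma 2.4 provides. Nonconvex compressor energy costs are not covered by (2). It also remains open whether Theorem 4.6 extends to intermediate offtakes, and whether Proposition 4.7 has a converse.
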